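# The Price of Rectangularity in Offline Reinforcement Learning: Sample Complexity of Dynamic Programming with General Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular offline reinforcement learning, pessimism can be built into dynamic programming at no statistical cost, through either reward penalties or distributionally robust optimization (DRO) over a rectangular uncertainty set. We show that this fails for general model classes, and we determine the cost.

Let $\mathcal M$ be a finite class containing the true transition kernel, and let $C$ be the single-policy concentrability coefficient. Non-rectangular pessimism reaches a sub-optimality gap of $\epsilon$ with $\mathcal O(N_0)$ samples, where $N_0=C\log|\mathcal M|\,(1-\gamma)^{-3}\epsilon^{-2}$. We first construct a rectangular uncertainty set for which robust value iteration needs $\mathcal O(KN_0)$ samples, where $K$ is the total coverability of the MDP. We then prove that, for every $\eta>0$, **every** algorithm that proceeds by backward induction needs $\Omega(K^{1-\eta}N_0)$ samples in the worst case. The lower bound allows arbitrary penalties and regularizers, history-dependent policies, a known data distribution and unlimited computation.

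Consequently, dynamic programming can need exponentially more samples than the problem requires. On $S$ states, it can need $S^{1-\eta}$ samples where $\operatorname{polylog}(S)$ suffice.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. The data usually cover only part of the environment, so the standard goal is to compete with any policy that they do cover. Algorithms achieve this by pessimism, which comes in two forms.

The first form modifies each Bellman backup. One subtracts a penalty (Jin et al., 2021; Rashidinejad et al., 2021; Li et al., 2024) or takes the worst case over a set attached to each state-action pair. The policy is still computed by dynamic programming. The second form keeps all models that fit the data and maximizes the worst value over this version space (Uehara and Sun, 2022). It works for any model class, but its uncertainty set is not rectangular and it has no Bellman equation.

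Wang, Xiong and Zou (2024) showed that rectangular DRO is asymptotically minimax optimal in tabular MDPs. Their key observation is that the uncertainty set need not contain the true kernel. They present rectangularity as a tractable replacement for the version space, and they suggest extending it to large problems.

Their observation makes the limits of this approach hard to assess. Pointwise confidence sets are often too wide under function approximation. But if the sets need not be confidence sets, a better design might remove the difficulty. We therefore ask:

*Can any rectangular uncertainty set, or any other form of dynamic programming, match version-space pessimism for general model classes? If not, how much is lost?*

### 1.1 Main Contributions

The answer is given by the total coverability $K$ (Definition 2), a quantity known from online exploration.

**Rectangular DRO Costs at Most a Factor $K$.** We design a reward-independent rectangular set whose radius is inversely proportional to a pseudo-count. Robust value iteration over this set needs $\mathcal O(KN_0)$ samples, with no further logarithmic factors (Theorem 1). Allowing the set to exclude the true kernel is essential. Sets that contain it can need $\Omega(|\mathcal M|)$ samples even when $K\le4$ (Proposition 1).

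**Every Form of Dynamic Programming Pays Almost This Factor.** Our main result is a lower bound of $\Omega(K^{1-\eta}N_0)$ (Theorem 2). Its only assumption on the algorithm is that the decision rule at each stage is computed without consulting the reward function of earlier stages. Up to $K^\eta$, it matches Theorem 1 simultaneously in $K$, $C$, $\log|\mathcal M|$, $1-\gamma$ and $\epsilon$.

**The Missing Resource Is Information about Earlier Stages.** The lower bound survives if the later stages receive $c\log|\mathcal M|$ bits of arbitrary advice about the whole problem. Advice that is longer by a factor polynomial in the horizon and $1/\epsilon$ removes the factor $K$ entirely (Theorem 3).

### 1.2 Related Works

**Pessimistic dynamic programming.** For tabular MDPs, the optimal rate is attained by penalties (Li et al., 2024) and, after a burn-in, by rectangular DRO (Wang, Xiong and Zou, 2024). Extensions to linear and nonlinear classes rely on pointwise uncertainty estimates (Jin et al., 2021; Di et al., 2024). The closest antecedent of Theorem 1 is the low-rank algorithm of Uehara, Zhang and Sun (2022), whose penalty is valid only on average. Validity on average under a test distribution also underlies the selective classifiers of Goldwasser et al. (2020).

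**Version-space pessimism.** Uehara and Sun (2022) proved a single-policy guarantee for general model classes. Wang, Zhou, Lui and Sun (2025) sharpened its horizon dependence in the episodic setting. Xie et al. (2021) and Zanette et al. (2021) observed that pessimism at the initial state improves on the known bounds for pointwise penalties in linear models. Tran et al. (2026) explain why the usual pointwise bonus becomes too large in sparse models.

These comparisons concern particular penalties. To our knowledge, no earlier result separates version-space pessimism from all of dynamic programming. The lower bounds of Foster et al. (2022) and Liu et al. (2026) are of a different kind, since they concern settings where no algorithm succeeds.

**Rectangularity.** Rectangular sets give robust MDPs a Bellman equation (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013), and in general no other sets do (Grand-Clément et al., 2024). Li, Kuhn and Sutter (2025) obtain a non-rectangular set from large-deviation optimality. In decision theory, rectangularity expresses dynamic consistency (Epstein and Schneider, 2003). Our construction gives a statistical form to Machina's (1989) argument that a decision may have to depend on branches that were never reached.

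**Coverability.** Xie et al. (2023) introduced coverability to control online exploration. It plays no role in the offline guarantees for version spaces.

## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

There are $S$ states, each with at most $A$ available actions. The set of state-action pairs is $\mathcal X$. The transition kernel is $P=(P_s^a)$, the reward is $r:\mathcal X\to[0,1]$, and the initial distribution is $\rho$. The discount factor is $\gamma\in(0,1)$, and we write $H=1/(1-\gamma)$. For a policy $\pi$, let
$$
V_P^\pi(\rho)=\mathbb E_P^\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),
\qquad
d_P^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_P^\pi(s_t=s,a_t=a).
$$

### 2.2 Robust Markov Decision Process

A rectangular uncertainty set is a product $\hat{\mathcal P}=\bigotimes_{s,a}\hat{\mathcal P}_s^a$ of nonempty compact sets. We allow their members to be sub-probability vectors. Missing mass goes to an absorbing state of value zero.

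Put $\sigma_s^a(V)=\min_{q\in\hat{\mathcal P}_s^a}q^\top V$. The optimal robust value $\hat V\in[0,H]^S$ is the unique solution of
$$
\hat V(s)=\max_a\{r(s,a)+\gamma\sigma_s^a(\hat V)\}. \tag{1}
$$
A greedy policy $\hat\pi$ satisfies $V_Q^{\hat\pi}\ge\hat V$ for every $Q\in\hat{\mathcal P}$ (Iyengar, 2005). Ties are broken in a fixed order.

### 2.3 Offline Reinforcement Learning

The learner is given $r,\rho,\gamma$ and a finite class $\mathcal M\ni P$. The dataset $\mathcal D$ consists of $N$ independent triples with $(s_i,a_i)\sim\mu$ and $s_i'\sim P_{s_i}^{a_i}$. The gap of an output $\hat\pi$ against a stationary comparator $\pi$ is $V_P^\pi(\rho)-V_P^{\hat\pi}(\rho)$.

**Definition 1 (Single-policy concentrability).** $C^\pi=\max_{s,a}d_P^\pi(s,a)/\mu(s,a)$.

**Definition 2 (Total coverability).** For a kernel $M$, let
$$
\omega_M(s,a)=H\sup_\pi d_M^\pi(s,a),
\qquad
K(M)=\sum_{s,a}\omega_M(s,a).
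$$

Thus $H\le K(M)\le HSA$. The ratio $K(M)/H$ equals $\inf_\nu\sup_\pi\|d_M^\pi/\nu\|_\infty$, the discounted form of the coefficient of Xie et al. (2023).

To say what dynamic programming means, it suffices to consider problems with a clear order of stages. A class is *layered* if its states are partitioned into $\mathcal S_0,\ldots,\mathcal S_T$, the distribution $\rho$ is supported on $\mathcal S_0$, and every model moves from $\mathcal S_t$ to $\mathcal S_{\min(t+1,T)}$.

**Definition 3 (Backward learner).** On a layered class, a learner is *backward* if its action distribution after a history ending in $\mathcal S_t$ is determined by:

- that history, including the rewards received;
- the whole dataset and a random seed;
- the restriction of $r$ to $\mathcal S_t\cup\cdots\cup\mathcal S_T$.

It has *$b$ bits of advice* if it may also use a $b$-bit message computed from the dataset, the seed and all of $r$. The learner may be tailored to $\mathcal M,\rho,\gamma$ and $\mu$.

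This definition includes value iteration with any penalty computed from the data and the next-stage values. It includes stagewise fitted, conservative and behavior-regularized Q-iteration. It also includes posterior sampling and Bayes-optimal planning, for any prior that does not depend on the reward.

Robust value iteration over reward-independent $(s,a)$- or $s$-rectangular sets is backward whenever the worst case needs no transition to an earlier layer. The divergence balls of Wang, Xiong and Zou (2024) have this property on our hard instances, whose last layer contains an absorbing state of value zero. Advice accounts for globally tuned quantities, such as a penalty coefficient.

## 3 The Sample Complexity of Rectangular DRO and Dynamic Programming

Section 3.1 constructs the rectangular set. Section 3.2 shows that no backward learner is substantially better. Section 3.3 compares both results with non-rectangular methods.

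Our upper bounds start from the usual version space. Put $\iota=\log(2|\mathcal M|/\delta)$ and $\mathcal L(M)=\sum_i\log M_{s_i}^{a_i}(s_i')$. Let
$$
\mathcal V=\Big\{M\in\mathcal M:\mathcal L(M)\ge\max_{M'\in\mathcal M}\mathcal L(M')-\iota\Big\}.
$$
Write $h_M(s,a)=\|\sqrt{M_s^a}-\sqrt{P_s^a}\|_2$. The following fact is standard (e.g., Zhang, 2006).

**Lemma 1.** With probability at least $1-\delta$, we have $P\in\mathcal V$ and $\mathbb E_\mu h_M^2\le3\iota/N$ for all $M\in\mathcal V$.

### 3.1 Coverability-Based Radius

The obvious rectangular set is the product of the projections of $\mathcal V$. It can fail badly, as can every other rectangular confidence set.

**Proposition 1.** For every $n$, there is a problem with $|\mathcal M|=n+1$, $\gamma=1/2$ and $\max_M K(M)\le4$ that has the following property. Suppose a rectangular set is built from $N\le n$ samples and contains the true model with probability at least $3/4$, whichever model is true. Then, under some model, its greedy robust policy has expected gap at least $1/4$ against a comparator with $C^\pi=2$.

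We therefore let the set miss the true kernel, provided that no policy loses much as a result. The radius should be large at pairs that are easy to reach and rarely sampled, which suggests a radius proportional to $\omega/\mu$.

The distribution $\mu$ is unknown and may be impossible to estimate. We do know that the models in $\mathcal V$ nearly agree under $\mu$. Among all distributions with this property, we choose the proportionally fair one in the sense of Kelly (1997).

**Algorithm 1: Robust Value Iteration with Pseudo-Counts**

**Input:** $\mathcal D,\mathcal M,\rho,\gamma,\epsilon,\delta$, and $r$, which is used only in Step 4.

1. Choose $\hat P\in\arg\min_{M\in\mathcal V}K(M)$. Put $\omega=\omega_{\hat P}$ and $e_M(s,a)=\frac12\|M_s^a-\hat P_s^a\|_1$.
2. Let
$$
\mathcal N=\{\nu\in\Delta(\mathcal X):\mathbb E_\nu e_M^2\le16\iota/N\ \text{ for all }M\in\mathcal V\}.
$$
If no member of $\mathcal N$ has full support, return a fixed policy. Otherwise choose
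$$
\hat\nu\in\arg\max_{\nu\in\mathcal N}\sum_{\omega(s,a)>0}\omega(s,a)\log\nu(s,a).
$$
3. Define the pseudo-counts $\tilde N(s,a)=N\hat\nu(s,a)$, and set
$$
R_s^a=\frac{12H\iota\,\omega(s,a)}{\epsilon\,\tilde N(s,a)},
\qquad
\hat{\mathcal P}_s^a=\{q:0\le q\le\hat P_s^a,\ \|q\|_1\ge1-R_s^a\}.
$$
Here $R_s^a=0$ when $\omega(s,a)=0$.
4. Solve (1) and return the greedy policy $\hat\pi$.

On every layered class, Algorithm 1 is a backward learner without advice.

**Theorem 1.** Let $K=K(P)$. With probability at least $1-\delta$, simultaneously for every reward and every stationary comparator $\pi$,
$$
V_P^\pi(\rho)-V_P^{\hat\pi}(\rho)
\le\frac\epsilon3+\frac{12KC^\pi H^3\iota}{N\epsilon}+\sqrt{\frac{12C^\pi H^4\iota}{N}}.
$$
In particular, the gap is at most $\epsilon$ whenever
$$
N\ge108\,K\cdot\frac{C^\pi\log(2|\mathcal M|/\delta)}{(1-\gamma)^3\epsilon^2}.
$$

The algorithm does not need to know $K$, $C^\pi$ or $\mu$. Step 2 is a convex program with $|\mathcal X|$ variables and one constraint per model in $\mathcal V$. We make no claim of running time polynomial in $\log|\mathcal M|$.

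**Remark 1.** If $P$ has rank $d$, then $d$ of its rows spanning maximal volume express every row with coefficients in $[-1,1]$. Their sum dominates every row, so $K\le A(1+\gamma Hd)\le AdH$. Rectangular DRO therefore learns low-rank MDPs with unknown features from $\mathcal O(dAC^\pi H^4\iota/\epsilon^2)$ samples.

### 3.2 Lower Bound for Dynamic Programming

Algorithm 1 uses a simple set and ignores the reward when building it. Our main theorem shows that more elaborate backups cannot improve the exponent of $K$.

**Theorem 2.** For every $\eta\in(0,1)$ there is a constant $c=c(\eta)$ with the following property. Suppose
$$
\max\{c,4H\}\le K\le e^H,\qquad C\ge c,\qquad \Lambda\ge c\log^3K,\qquad 0<\epsilon\le\frac{\log K}{c}.
$$
Then there are distributions $\rho,\mu$ and a layered class $\mathcal M$ with
$$
A\le c,\qquad\log|\mathcal M|\le\Lambda,\qquad\max_{M\in\mathcal M}K(M)\le K,
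$$
on which the following holds. For every backward learner with at most $\Lambda/c$ bits of advice, and every
$$
N\le\frac{K^{1-\eta}}{c}\cdot\frac{C\Lambda}{(1-\gamma)^3\epsilon^2},
$$
there are a model $P\in\mathcal M$, a reward $r$ and a deterministic stationary comparator with $C^\pi\le C$ such that the gap exceeds $\epsilon$ with probability at least $1/c$.

Both ends of the range of $K$ are informative.

- At $K=e^H$, backward learners need $e^{(1-\eta)H}$ samples, up to a constant, to reach a gap that is a constant fraction of $H$. Here $A$ and $C$ are constants and $\log|\mathcal M|=\mathcal O(H^3)$. Theorem 3 below needs only $\mathcal O(H^4)$ samples.
- At $K=4H$, the normalized coverability is at most four. Backward learners still need order $(1-\gamma)^{-4+\eta}$ samples, so the tabular horizon dependence $(1-\gamma)^{-3}$ is lost.

The same construction shows that dynamic programming may gain almost nothing from a model class.

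**Corollary 1.** Fix $\eta\in(0,1)$. For all sufficiently large $S$ and all $\epsilon\in(0,1]$, there is a problem on at most $S$ states in which $A$, $H$, $C$ and $\log|\mathcal M|$ are all at most $(\log S)^{c(\eta)}$. On this problem, every backward learner with
$$
N\le\frac{S^{1-\eta}C}{(1-\gamma)^3\epsilon^2}
$$
fails in the sense of Theorem 2.

Up to $S^\eta$ and logarithms, this is the number of samples that the tabular algorithm of Li et al. (2024) uses without any model class.

**Idea of the construction.** An episode has $m$ rounds. In each round, the reward pays the agent to play a word of length $k$. This word agrees with a hidden word except at one randomized coordinate. The agent must then copy one coordinate into a permanent record.

Copying the randomized coordinate makes the record uniform, exactly as it is in the data. Copying any other coordinate makes the record agree with the hidden word. The two choices can be told apart by examining the rewards at *unvisited states of the preceding layer*. A backward learner has not examined those rewards, so it usually copies the wrong coordinate.

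Each mistake shifts the distribution of the record by only a constant factor. After $m$ rounds, however, the record lies in a set of uniform measure about $K^{-(1-\eta)}$, where the true model is slightly worse. Different models are worse on different such sets, and the data do not reveal which set to avoid.

### 3.3 Further Comparison with Version-Space Approaches

We now verify that the factor $K$ is absent without the backward restriction. Part (a) below is a discounted version of known guarantees (Uehara and Sun, 2022; Wang, Zhou, Lui and Sun, 2025). Part (b) bounds the advice needed to repair dynamic programming.

**Theorem 3.** On the event of Lemma 1, the following hold for every reward and every stationary comparator satisfying $N\ge10^4C^\pi H^3\iota/\epsilon^2$.

(a) A stationary policy maximizing $\min_{M\in\mathcal V}V_M^{\hat\pi}(\rho)$ has gap at most $\epsilon$.

(b) There is a backward learner whose gap, averaged over its seed, is at most $\epsilon$. Its advice is a list of $\lceil8H^3\epsilon^{-2}\log(2A)\rceil$ models.

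These guarantees hold for every pairing of a model with a reward. They do not rely on the reward revealing the model.

When $K=e^H$ and $\epsilon$ is a constant fraction of $H$, part (b) uses $\mathcal O(\Lambda\log K)$ bits on the instances of Theorem 2. By that theorem, $\Lambda/c$ bits do not suffice.

| Result | Model class | Approach | Sample complexity |
|---|---|---|---|
| Wang, Xiong and Zou (2024) | Tabular | Rectangular DRO | $\tilde{\mathcal O}(SCH^3/\epsilon^2)$ after burn-in |
| Uehara and Sun (2022) | General | Version space | $\mathcal O(C\Lambda H^4/\epsilon^2)$ |
| Theorem 3 | General | Version space | $\mathcal O(C\Lambda H^3/\epsilon^2)$ |
| Proposition 1 | General | Rectangular set containing $P$ | $\Omega(e^\Lambda)$, even for $K\le4$ |
| **Theorem 1** | General | Rectangular DRO | $\mathcal O(KC\Lambda H^3/\epsilon^2)$ |
| **Theorem 2** | General | Any backward learner | $\Omega(K^{1-\eta}C\Lambda H^3/\epsilon^2)$ |

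*Table 1: Worst-case bounds at constant confidence, where $\Lambda$ bounds the logarithm of the class size.*

## 4 Conclusion

For general model classes, the worst-case statistical price of dynamic programming is the total coverability, up to an arbitrarily small loss in the exponent. Rectangular DRO attains this price once its uncertainty set may exclude the true kernel. Avoiding the price requires information to pass from earlier stages to later ones.

Methods that alternate forward and backward passes, or share many parameters across stages, can pass such information and are outside the lower bound. Whether reward-dependent backups can save a factor $K^{o(1)}$ over Algorithm 1 remains open.

## References

- Q. Di, H. Zhao, J. He and Q. Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. *ICLR*, 2024.
- L. Epstein and M. Schneider. Recursive multiple-priors. *Journal of Economic Theory*, 2003.
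- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- S. Goldwasser, A. Kalai, Y. Kalai and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- J. Grand-Clément, N. Si and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
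- G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- M. Li, D. Kuhn and T. Sutter. Towards optimal offline reinforcement learning. arXiv:2503.12283, 2025.
- H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- M. Machina. Dynamic consistency and non-expected utility models of choice under uncertainty. *Journal of Economic Literature*, 1989.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
- N. P. Tran, A. Nika, G. Radanovic, L. Tran-Thanh and D. Mandal. Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768, 2026.
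- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
- M. Uehara, X. Zhang and W. Sun. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.
- Y. Wang, J. Xiong and S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. *TMLR*, 2024. arXiv:2305.13289.
- Z. Wang, D. Zhou, J. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.
- W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
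- A. Zanette, M. Wainwright and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## Appendix A: Notations

Logarithms and mutual information $I(\cdot\,;\cdot)$ use base $e$. We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. Inequalities and minima between kernels are entrywise. The states $\top$ and $\bot$ are absorbing, have one action each, and pay rewards $1$ and $0$ respectively.

## Appendix B: Proofs of Section 3.1

### B.1 Proof of Proposition 1

Let $\rho$ be uniform on $[n]$. At each $s\in[n]$, action $0$ pays $1/2$ and leads to $\bot$. Action $1$ pays nothing and, under $M_0$, leads to $\top$. The model $M_j$ differs from $M_0$ only in that $(j,1)$ leads to $\bot$. With $\gamma=1/2$, every model has $K\le2+1+1$.

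Let $\mu$ be the occupancy of the uniform policy under $M_0$. Under $M_0$, always taking action $1$ has value $1$ and concentrability $2$.

Since $\mu(j,1)=1/(4n)$, the data laws under $M_0$ and $M_j$ are within total variation $N/(4n)\le1/4$. Hence, under $M_0$, the set contains $M_j$ with probability at least $1/2$.

On that event, action $1$ has robust value zero at state $j$. The greedy policy takes action $0$ there and loses $1/2$. Averaging over $j$ proves the claim. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 1. Put $\lambda=12H\iota/(N\epsilon)$, so that $R=\lambda\omega/\hat\nu$ on the support of $\omega$. Since $P\in\mathcal V$, we have $\sum\omega\le K$. Write $e=e_P$.

**Part 1: the radius is small under $\mu$.** Total variation is at most the distance $\|\sqrt p-\sqrt q\|_2$. Thus $e_M\le h_M+h_{\hat P}$, and
$$
\mathbb E_\mu e_M^2\le12\iota/N\qquad\text{for all }M\in\mathcal V. \tag{2}
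$$
So $\mu\in\mathcal N$, and mixing $\mu$ with a little of the uniform distribution gives a member with full support. It follows that $\hat\nu$ exists and is positive wherever $\omega$ is.

The derivative of the objective at $\hat\nu$ in the direction $\mu-\hat\nu$ is nonpositive. Therefore
$$
\mathbb E_\mu R=\lambda\sum_{\omega>0}\omega\,\frac{\mu}{\hat\nu}\le\lambda\sum\omega\le\lambda K. \tag{3}
$$

**Part 2: the robust value is nearly a lower bound.** Let $B=\min\{P,\hat P\}$, whose rows have mass $1-e$. Define, row by row,
$$
Q=B+\frac{(e-R)_+}{e}(\hat P-B),
$$
with $Q=\hat P$ where $e=0$. Then $B\le Q\le\hat P$, and the rows of $Q$ have mass $1-\min\{e,R\}$. Hence $Q\in\hat{\mathcal P}$ and $\hat V\le V_Q^{\hat\pi}$. Rewards are nonnegative and $B\le P$, so also $V_B^{\hat\pi}\le V_P^{\hat\pi}$.

Writing $Q_{\hat\pi}$ and $B_{\hat\pi}$ for the induced state matrices, we have
$$
V_Q^{\hat\pi}(\rho)-V_B^{\hat\pi}(\rho)
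=\sum_{t\ge0}\gamma^{t+1}\rho^\top Q_{\hat\pi}^t(Q_{\hat\pi}-B_{\hat\pi})V_B^{\hat\pi}.
$$
The rows of $Q-B$ have mass $(e-R)_+$. Since $Q\le\hat P$, the discounted number of visits to each pair under $Q$ is at most $\omega$. Using $(e-R)_+\le e^2/(4R)$ and $\hat\nu\in\mathcal N$, we obtain
$$
\hat V(\rho)-V_P^{\hat\pi}(\rho)
\le H\sum_{\omega>0}\omega\,(e-R)_+
\le\frac{H}{4\lambda}\mathbb E_{\hat\nu}e^2
\le\frac{4H\iota}{\lambda N}=\frac\epsilon3. \tag{4}
$$

**Part 3: the comparator loses little.** For every pair, $P_s^a\hat V-\sigma_s^a(\hat V)\le H(e+R)(s,a)$. By (1),
$$
r(s,a)+\gamma P_s^a\hat V-\hat V(s)\le H(e+R)(s,a).
$$
Sum this inequality against $Hd_P^\pi$. The left side telescopes. By Cauchy–Schwarz, (2) and (3),
$$
V_P^\pi(\rho)-\hat V(\rho)
\le H^2\,\mathbb E_{d_P^\pi}(e+R)
\le H^2\sqrt{12C^\pi\iota/N}+H^2C^\pi\lambda K.
$$
Adding (4) proves the first claim. At the stated sample size, the last two terms are at most $(\epsilon/3)\sqrt{H/K}$ and $\epsilon/9$. Since $K\ge H$, the gap is at most $\epsilon$. ∎

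## Appendix C: Proofs of Section 3.2

Theorem 2 and Corollary 1 both follow from one explicit construction.

**Lemma 2.** Let $k\ge16$, $q\ge4$ and $m,L\ge1$ be integers. Put $\bar p=(2q^{-1+8/k})^m$. Suppose
$$
H\ge4m+2,\qquad \bar p\le\tfrac14,\qquad C\ge kq^k,\qquad 0<\epsilon\le m/k,
$$
and
$$
m\log(2Lk^2q^{k+1})\le L/k^2. \tag{5}
$$
Then there are $\rho$, $\mu$ and a layered class with
$$
A\le q^k,\quad S\le3q^k(Lkq)^m,\quad \log|\mathcal M|\le mLk\log q,\quad \max_M K(M)\le q^k(kq)^m+2H,
$$
for which the following holds. Suppose a backward learner has at most $mL/(2k^2)$ bits of advice, and
$$
N\le\frac{mL\,CH^3}{512\,k^3q^k\,\bar p\,\epsilon^2}. \tag{6}
$$
Then, for some model, reward and deterministic stationary comparator with $C^\pi\le C$, its gap exceeds $\epsilon$ with probability at least $1/(k+3)$.

### C.1 The Hard Instances

A *word* is an element of $\mathbb Z_q^k$, with coordinates indexed by $\mathbb Z_k$. A *key* is an element of $\mathbb Z_k\times\mathbb Z_q$. A *record* is an element of $\mathcal Y=[L]\times\mathbb Z_k\times\mathbb Z_q$.

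**Known dynamics.** Round $i\in[m]$ occupies two layers.

- A state in layer $2i-2$ is $(y,J,u)$. Here $y\in\mathcal Y^{i-1}$ lists the earlier records, $J\in[L]$ is an index, and $u$ is a key. The action is a word $z$, and the next state is $(y,J,u,z)$.
- In layer $2i-1$, the action is a coordinate $j\in\mathbb Z_k$. The record $(J,j,z_j)$ is appended to $y$. If $i<m$, the next round starts with a fresh uniform index and key. If $i=m$, the next state is the completed list $y\in\mathcal Y^m$, in layer $2m$.

The distribution $\rho$ is uniform on layer $0$. The last layer is $\{\top,\bot\}$.

**Models.** A model is indexed by a table of words $\theta=(\theta_{i,J})_{i\in[m],J\in[L]}$. A record $(J,j,v)$ from round $i$ *matches* if $v=\theta_{i,J}(j)$. Define the trap
$$
T_\theta=\{y\in\mathcal Y^m:\text{at most }8m/k\text{ records fail to match}\}.
$$
Each state $y$ in layer $2m$ has one action. Under $P_\theta$, it leads to $\top$ with probability $\frac12-\beta\mathbf 1\{y\in T_\theta\}$, and otherwise to $\bot$. We take
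$$
\beta=\frac{4\epsilon}{\gamma^{2m+1}H}.
$$
Since $\gamma^{2m+1}\ge1-(2m+1)/H\ge1/2$, we have $\beta\le8\epsilon/H\le1/8$.

Under the uniform distribution on $\mathcal Y^m$, records match independently with probability $1/q$. The uniform measure $p$ of $T_\theta$ is therefore the same for all $\theta$. A union bound over the set of matching rounds gives $p\le\bar p$.

**Rewards.** A reward is indexed by $\theta$ and a table of keys $\psi=(\psi_{i,J})$. At index $J$ and key $u$ in round $i$, define
$$
(j^*,v^*)=u+\psi_{i,J},
\qquad
z^*=\theta_{i,J}+v^*\mathbf e_{j^*}, \tag{7}
$$
where $\mathbf e_j$ is the $j$th unit vector. Playing $z^*$ in layer $2i-2$ pays $\epsilon k/m\le1$. All other actions before the last layer pay zero.

**Data and comparator.** Under the uniform policy, the state-action pair is uniform within each layer up to $2m$. The probability of reaching $\top$ is $\frac12-\beta p$. Its occupancy $d^{\rm unif}$ therefore does not depend on $\theta$. Set
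$$
\alpha=kq^k/C,\qquad\mu=\alpha\,d^{\rm unif}+(1-\alpha)\delta_\bot.
$$

The comparator $\pi$ plays $z^*$ and then $j^*$. Both actions are functions of the current state. Given $y$ and $J$, the pair $(j^*,v^*)$ is uniform because $u$ is. Hence the new record $(J,j^*,\theta_{i,J}(j^*)+v^*)$ is uniform and independent of the earlier records.

It follows that $d_{P_\theta}^\pi/d^{\rm unif}$ is at most $q^k$ in layer $2i-2$, at most $kq^k$ in layer $2i-1$, and equal to one in the last two layers. Thus $C^\pi\le C$.

**Sizes.** The bounds on $A$ and $|\mathcal M|$ are immediate. The two layers of round $i$ have $(Lkq)^i$ and $q^k(Lkq)^i$ states. Adding the last two layers gives $S\le3q^k(Lkq)^m$.

No policy controls the indices or the current key. A given state in round $i$ is therefore reached with probability at most $L^{-i}(kq)^{-1}$. Counting actions, round $i$ contributes at most $(k+1)q^k(kq)^{i-1}$ to the coverability. Layer $2m$ contributes at most $(kq)^m$, and the last layer at most $2H$. Hence
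$$
K(P_\theta)\le2(k+1)q^k(kq)^{m-1}+(kq)^m+2H\le q^k(kq)^m+2H.
$$

### C.2 Proof of Lemma 2

Draw the entries $\xi_{i,J}=(\theta_{i,J},\psi_{i,J})$ independently and uniformly. Write $\xi_i=(\xi_{i,J})_{J\in[L]}$. Generate the data under $P_\theta$, and run the learner's policy for one episode. Let $W$ consist of the data, the seed and the advice.

Denote the index, key and two actions of round $i$ by $J_i,u_i,z_i,j_i$. Let $z_i^*,j_i^*$ be the corresponding values in (7). Define
$$
p_{\rm dev}=\frac1m\sum_i\mathbb P(z_i\ne z_i^*),
\qquad
p_{\rm hit}=\frac1m\sum_i\mathbb P(z_i=z_i^*,\ j_i=j_i^*).
$$

**Part 1: the data and advice reveal little.** Compare the data law with the law that has the same $\mu$ and no trap. Mutual information is at most the average relative entropy to any fixed law. Moreover,
$$
\mu(T_\theta)\le\alpha p/H,
\qquad
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\beta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\beta^2.
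$$
By (6),
$$
I(\xi;\mathcal D)\le\frac{4N\alpha p\beta^2}{H}
\le\frac{256N\alpha\bar p\epsilon^2}{H^3}\le\frac{mL}{2k^2}.
$$
The seed is independent of $(\xi,\mathcal D)$, and the advice has entropy at most $mL/(2k^2)$. Therefore
$$
I(\xi;W)\le mL/k^2. \tag{8}
$$

**Part 2: the history reveals little.** Earlier decision rules know $\xi_i$ and might signal it through their actions. We control this with the information argument for the index problem in one-way communication (cf. Kremer et al., 1999).

Let $F_i$ list the indices, keys, actions and rewards received in the rounds before $i$. It takes at most $(2Lk^2q^{k+1})^m$ values. By (5), its entropy is at most $L/k^2$.

Put $O_i=(W,\xi_{i+1},\ldots,\xi_m,F_i)$. Independence of the entries of $\xi$ and the chain rule give
$$
\sum_J I(\xi_{i,J};O_i)\le I(\xi_i;O_i)
\le I(\xi_i;W\mid\xi_{i+1},\ldots,\xi_m)+L/k^2.
$$
The conditional mutual informations sum over $i$ to $I(\xi;W)$. Thus (8) yields
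$$
\frac1{mL}\sum_{i,J}I(\xi_{i,J};O_i)\le\frac2{k^2}. \tag{9}
$$

**Part 3: the learner rarely finds $j^*$.** This is the only step that uses Definition 3. The reward function on layers $2i-1$ and beyond is determined by $\xi_{i+1},\ldots,\xi_m$. Hence, after playing a word $z$ and being paid, the learner chooses $j$ with a probability of the form $\phi_i(j\mid O_i,J_i,u_i,z)$.

For a possible table entry $x$, let $j^*(u,x)$ and $z^*(u,x)$ be given by (7). Define
$$
f_{i,J}(o,x)=\frac1{kq}\sum_u\phi_i\big(j^*(u,x)\mid o,J,u,z^*(u,x)\big)\in[0,1].
$$
The pair $(J_i,u_i)$ is uniform and independent of $(\xi,O_i)$. Dropping the requirement that $z_i=z_i^*$ gives
$$
\mathbb P(z_i=z_i^*,\ j_i=j_i^*)
\le\mathbb E\,\phi_i(j_i^*\mid O_i,J_i,u_i,z_i^*)
=\frac1L\sum_J\mathbb E f_{i,J}(O_i,\xi_{i,J}).
$$

For fixed $u$ and a uniform entry $x$, the pair $(j^*,v^*)$ is uniform and independent of the hidden word. The word $z^*$ is then uniform and independent of $j^*$. Thus $f_{i,J}(o,\cdot)$ has mean exactly $1/k$ for every $o$.

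Apply Pinsker's inequality to the joint law of $(O_i,\xi_{i,J})$ and the product of its marginals. This gives
$$
\mathbb E f_{i,J}(O_i,\xi_{i,J})\le\frac1k+\sqrt{\tfrac12I(\xi_{i,J};O_i)}.
$$
Averaging over $i$ and $J$, and using Jensen's inequality and (9), we obtain
$$
p_{\rm hit}\le2/k. \tag{10}
$$

**Part 4: the learner forgoes reward or enters the trap.** If $z_i=z_i^*$ and $j_i\ne j_i^*$, the $i$th record matches. The expected number of mismatches is therefore at most $m(p_{\rm dev}+p_{\rm hit})$. Markov's inequality and (10) give
$$
\mathbb P(y\in T_\theta)\ge1-\frac k8(p_{\rm dev}+p_{\rm hit})\ge\frac34-\frac k8p_{\rm dev}.
$$

Each deviation costs at least $\epsilon k/(2m)$ after discounting. Entering the trap costs exactly $\gamma^{2m+1}H\beta=4\epsilon$. The comparator never deviates and enters the trap with probability $p\le1/4$. Consequently,
$$
\mathbb E[\mathrm{gap}]
\ge\frac{\epsilon k}{2}p_{\rm dev}+4\epsilon\Big(\frac34-\frac k8p_{\rm dev}-\frac14\Big)=2\epsilon.
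$$
The gap never exceeds $(k+4)\epsilon$, so $\mathbb P(\mathrm{gap}>\epsilon)\ge1/(k+3)$. This probability is an average over $\xi$, so the same bound holds for some fixed $\xi$. ∎

### C.3 Proof of Theorem 2

Take $k=\lceil16/\eta\rceil$ and $q=\lceil(2k)^{2/\eta}\rceil$. Let $m$ be the largest integer with $q^k(kq)^m\le K/2$, and put
$$
L=\big\lfloor\Lambda/(mk\log q)\big\rfloor.
$$
We check the conditions of Lemma 2 when $c(\eta)$ is sufficiently large.

- Since $K\ge c$, we have $m\ge1$ and $m\ge\log K/(2\log(kq))$. Hence $\epsilon\le m/k$. Also $C\ge c\ge kq^k$.
- Since $kq\ge e^6$ and $K\le e^H$, we have $4m+2\le6m\le H$.
- The choices of $k$ and $q$ give $2q^{-1+8/k}\le k^{-1}q^{-1+\eta}$. Thus $\bar p\le1/4$. By maximality of $m$,
$$
\frac1{\bar p}\ge(kq)^{(1-\eta)m}\ge\Big(\frac{K}{2kq^{k+1}}\Big)^{1-\eta}.
$$
- There is $c_1(\eta)$ with $\log(2Lk^2q^{k+1})\le c_1\sqrt L$ for all $L\ge1$. Since $m\le\log K$ and $\Lambda\ge c\log^3K$, we have $L\ge(c_1k^2m)^2$. This proves (5).

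The resulting class has $\log|\mathcal M|\le\Lambda$ and coverability at most $K/2+2H\le K$. Finally, $mL\ge\Lambda/(2k\log q)$. Substituting into (6) and the advice bound proves the theorem. ∎

### C.4 Proof of Corollary 1

Take
$$
k=\lceil32/\eta\rceil,\qquad L=\lceil\log^2S\rceil,\qquad q=\lceil(2Lk)^{4/\eta}\rceil.
$$
Let $m$ be the largest integer with $3q^k(Lkq)^m\le S$. Set $H=4m+2$ and $C=kq^k$. Then $A$, $H$, $C$ and $\log|\mathcal M|$ are polylogarithmic in $S$.

For large $S$ we have $m\ge k$, so every $\epsilon\le1$ is allowed. Condition (5) holds because its left side is at most $(k+1)\log S$.

We also have $2q^{-1+8/k}\le(Lkq)^{-(1-\eta/2)}$. By maximality of $m$,
$$
\frac1{\bar p}\ge\Big(\frac{S}{3Lkq^{k+1}}\Big)^{1-\eta/2}.
$$
For large $S$, this gives $\bar p\le1/4$ and makes the right side of (6) at least $S^{1-\eta}CH^3/\epsilon^2$. ∎

## Appendix D: Proofs of Section 3.3

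We prove Theorem 3. For a function $f\in[0,1]$ of the history $\tau_t=(s_0,a_0,\ldots,s_t)$ and the action $a_t$, put
$$
J_M(f)=\mathbb E_M^\pi\sum_t\gamma^t f(\tau_t,a_t).
$$
By Lemmas 1 and 3, for every $M\in\mathcal V$ and every such $f$,
$$
|J_P(f)-J_M(f)|\le14\sqrt{3C^\pi H^3\iota/N}\le\epsilon/4. \tag{11}
$$

**Proof of (a).** Take $f=r$. Since $P\in\mathcal V$,
$$
V_P^{\hat\pi}(\rho)\ge\min_{M\in\mathcal V}V_M^{\hat\pi}(\rho)
\ge\min_{M\in\mathcal V}V_M^\pi(\rho)\ge V_P^\pi(\rho)-\epsilon/4.
$$

**Proof of (b).** Fix $\hat P\in\mathcal V$ independently of the reward. Let $M(\tau)$ be the product of the transition probabilities along $\tau$. Put $w_M(\tau)=\min\{1,M(\tau)/\hat P(\tau)\}$, with $w_M(\tau)=1$ if $\hat P(\tau)=0$. For a history-dependent policy $\pi'$, define
$$
G(\pi',M)=\mathbb E_{\hat P}^{\pi'}\sum_t\gamma^t r(s_t,a_t)\,w_M(\tau_t).
$$
This weights each history by $\min\{\hat P(\tau),M(\tau)\}$, so $G(\pi',P)\le V_P^{\pi'}(\rho)$.

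On histories, $P-\min\{\hat P,M\}\le(P-\hat P)_++(P-M)_+$. Apply (11) to $\hat P$ with $f=\mathbf 1\{P(\tau)>\hat P(\tau)\}$, and to $M$ with $f=\mathbf 1\{P(\tau)>M(\tau)\}$. We get
$$
G(\pi,M)\ge V_P^\pi(\rho)-\epsilon/2\qquad\text{for all }M\in\mathcal V. \tag{12}
$$

Extend $G$ by averaging to lists of models and to distributions over models. Let $n=\lceil8H^3\epsilon^{-2}\log(2A)\rceil$. For $\ell\in\mathcal V^n$, let $\pi_\ell$ be the greedy optimal policy for $G(\cdot,\ell)$, obtained from the Bellman equation on the tree of histories. Given $\ell$, its decisions depend only on the rewards of the current and later layers.

Fix $\zeta\in\Delta(\mathcal V)$ and draw $\ell\sim\zeta^n$. Sample all transition randomness of $\hat P$ in advance, as in the trajectory trees of Kearns et al. (1999). Given this randomness, $(\tau_t,a_t)$ takes at most $A^{t+1}$ values over all policies. At each value, the weight averaged over $\ell$ is a mean of $n$ independent variables in $[0,1]$. Hoeffding's maximal inequality and Jensen's inequality give
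$$
\mathbb E_\ell\sup_{\pi'}|G(\pi',\ell)-G(\pi',\zeta)|
\le\sum_t\gamma^t\sqrt{\frac{(t+1)\log(2A)}{2n}}
\le\sqrt{\frac{H^3\log(2A)}{2n}}\le\frac\epsilon4.
$$
Thus, for every $\zeta$, some list satisfies
$$
G(\pi_\ell,\zeta)\ge G(\pi,\zeta)-\epsilon/2\ge V_P^\pi(\rho)-\epsilon,
$$
where the last step uses (12).

Apply the minimax theorem to the finite game with payoff $G(\pi_\ell,M)$. Its optimal distribution over lists, which does not depend on the comparator, satisfies
$$
\mathbb E_\ell V_P^{\pi_\ell}(\rho)\ge\mathbb E_\ell G(\pi_\ell,P)\ge V_P^\pi(\rho)-\epsilon.
$$
The learner draws $\ell$ from this distribution and uses it as advice. ∎

## Appendix E: Auxiliary Lemmas

**Proof of Lemma 1.** For each model $M$,
$$
\mathbb E\,e^{\mathcal L(M)-\mathcal L(P)}\le1,
\qquad
\mathbb E\,e^{(\mathcal L(M)-\mathcal L(P))/2}
=\big(1-\tfrac12\mathbb E_\mu h_M^2\big)^N\le e^{-N\mathbb E_\mu h_M^2/2}.
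$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $M$ satisfies
$$
\mathcal L(M)-\mathcal L(P)\le\iota,
\qquad
N\,\mathbb E_\mu h_M^2\le2\iota+\mathcal L(P)-\mathcal L(M).
$$
The first inequality gives $P\in\mathcal V$. For $M\in\mathcal V$, the right side of the second is at most $3\iota$. ∎

The next lemma is a form of the standard total-variance argument (cf. Wang, Zhou, Lui and Sun, 2025).

**Lemma 3.** For every stationary $\pi$, kernel $M$ and history-dependent $f\in[0,1]$,
$$
|J_P(f)-J_M(f)|\le14\sqrt{H^3\,\mathbb E_{d_P^\pi}h_M^2}.
$$

**Proof.** Let $U(\tau)\in[0,1]$ be $1-\gamma$ times the value of $f$ from history $\tau$ under $M$ and $\pi$. Write $PU$ and $MU$ for its one-step means, and let $\langle g\rangle=\mathbb E_P^\pi\sum_t\gamma^t g(\tau_t,a_t)$. Define
$$
x=\langle h_M^2\rangle=H\,\mathbb E_{d_P^\pi}h_M^2,\qquad
E=\gamma\langle|(P-M)U|\rangle,\qquad
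v=\gamma\langle\operatorname{Var}_P U\rangle.
$$

For bounded functions $g$ of the history, $\langle\gamma Pg-g\rangle=-\mathbb E g(\tau_0)$. Together with the Bellman equation $U=\mathbb E_{a\sim\pi}[(1-\gamma)f+\gamma MU]$, this gives
$$
|J_P(f)-J_M(f)|\le H\min\{1,E\}.
$$

Use the identity $P-M=2\sqrt P(\sqrt P-\sqrt M)-(\sqrt P-\sqrt M)^2$, and center $U$ at $PU$. We get
$$
|(P-M)U|\le2h_M\sqrt{\operatorname{Var}_P U}+h_M^2.
$$
By Cauchy–Schwarz, $E\le2\sqrt{xv}+x$.

Telescoping $U^2$ and applying Jensen's inequality to the Bellman equation give
$$
v\le\langle U^2-\gamma(PU)^2\rangle
\le\langle(1-\gamma)+\gamma(MU)^2-\gamma(PU)^2\rangle\le1+2E.
$$
Hence
$$
E\le2\sqrt x+2\sqrt{2xE}+x\le2\sqrt x+E/2+5x,
$$
so $E\le4\sqrt x+10x$. It follows that $\min\{1,E\}\le14\sqrt x$, which proves the lemma. ∎
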